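# A ONE-BIT LIMIT FOR RECURRENT BACK-PROPAGATION ON LONG DELAYS IN SINGLE-OUTPUT JORDAN NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kuan, Hornik and White proved that recurrent back-propagation converges in Jordan networks whose feedback is a contraction. We ask how accurate such a network can be, with no restriction on its size or weights, if the algorithm is to settle, meaning that the weights stay bounded and the unprojected updates tend to zero. We assume one output, analytic activations with bounded hidden units, and nonincreasing, nonsummable learning rates. Inputs are i.i.d. with a density bounded below on a cube, and the regression function depends continuously on a finite window of inputs after a delay $k$. As $k\to\infty$, the least attainable error tends to that of the best two-level quantizer of the regression function. For a delayed uniform input, the best share of variance explained tends to 0 under the contraction restriction and to 3/4 without it, although some fixed weights explain almost all of the variance.

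## 1. INTRODUCTION

A recurrent network remembers the past through the signals that it feeds back. In the network of Elman (1990) these are hidden unit activations. In the network of Jordan (1986) the output is fed back, so a single number must serve both as the prediction and as the memory.

Kuan, Hornik and White (1990) (KHW) showed that recurrent back-propagation, a case of the algorithm of Williams and Zipser (1989), converges in Jordan networks whose weights make the feedback a contraction. Massé and Ollivier (2020) obtained local convergence for general recurrent systems under a weaker stability condition. Lam, Sirignano and Spiliopoulos (2025) obtained convergence to stationary points for hidden layer recurrence with small weights. All of these conditions are sufficient ones. This raises the question of how much accuracy could be gained by weakening the restriction of KHW as far as possible.

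We answer this question for delayed targets, with analytic activations and independent, continuously distributed inputs. If the algorithm settles, then for long delays the network can do essentially no better than report each value of the regression function to one bit. Conversely, there are networks on which the algorithm settles and which do almost this well. The lower bound is uniform over widths, constraint sets and initial values, so it limits what any convergence theorem for these recursions can deliver.

The limit is not one of representation, since arbitrarily accurate weights exist. In this it differs from the bounds of François, Orvieto and Bach (2025) for delays in linear networks. It also differs from the vanishing gradients of Bengio, Simard and Frasconi (1994), and from the diverging gradients along chaotic orbits studied by Mikhaeil, Monfared and Durstewitz (2022). Our targets have finite memory, and the excluded networks include some with a negative Lyapunov exponent. For hidden layer recurrence, by contrast, stability is compatible with universal approximation (Gonon and Ortega, 2021).

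Several tools are borrowed. Interval coverings were applied to neural networks by Chatziafratis et al. (2020). Our link between triples of output levels and folding is a finite, random counterpart of results of Li (2011) for a single interval map, which use the notion of independence of Kerr and Li (2007). Lemma 1 adapts the disambiguation argument of Alon et al. (2021). Power tails for random linear recursions go back to Kesten (1973), and storing a history in the digits of one number is familiar from Siegelmann and Sontag (1995).

## 2. THE LEARNING RECURSIONS AND SOME HEURISTICS

Let $X_t$ be an input vector and $Y_t$ a scalar target. A Jordan network with $q$ hidden units has recurrent variable $R_t=O_{t-1}$ and output

$$O_t=\rho(X_t,R_t,\theta),\qquad \rho(x,r,\theta)=F\Big(\alpha+\sum_{j=1}^q\beta_j\,G(\gamma_{j0}+x^T\gamma_j+r\delta_j)\Big),\tag{2.1}$$

where $\theta$ collects all the weights. Subscripts on $\rho$ denote partial derivatives when they are $r$ or $\theta$. For this network the recursions of KHW are

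$$\begin{aligned}\hat O_t&=\hat R_{t+1}=\rho(X_t,\hat R_t,\hat\theta_t),\\ \hat\Delta_{t+1}&=\rho_\theta(X_t,\hat R_t,\hat\theta_t)^T+\rho_r(X_t,\hat R_t,\hat\theta_t)\,\hat\Delta_t,\\ \hat\theta_{t+1}&=\pi(\hat\theta_t+g_t),\qquad g_t=\eta_t\,\hat\Delta_{t+1}\,(Y_t-\hat O_t).\end{aligned}\tag{2.2}$$

Here $\eta_t$ is the learning rate and $\pi$ projects onto a weight set $\Theta$. With logistic $F$ and $G$, KHW require $\sum_j|\beta_j\delta_j|\le16(1-\varepsilon)$ on $\Theta$. This gives $|\rho_r|\le 1-\varepsilon$ and keeps $\hat\Delta_t$ bounded.

The following informal account may help in reading the proofs. To reproduce $X_{t-k}$, the network must hide the pending inputs in the low-order digits of its output and later magnify them. A short interval of states near any one output level is therefore stretched across all the levels.

If there are three levels, the stretched interval passes over the whole neighborhood of the middle level, which is then stretched again. The map folds an interval over itself repeatedly. Orbits that follow the folds are rare, but the derivative along them grows faster than their probability falls. An update of fixed size then occurs near time $t$ with probability at least of order $\eta_t^\kappa$, for some $\kappa<1$. Because $\sum\eta_t=\infty$, such updates never stop.

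With two levels this can be avoided. The memory is kept just outside the interval between the levels and is moved slightly inward at each step. Stretched intervals then never cover the places from which they came. An occasional special input moves the memory outward again and erases all derivatives.

## 3. MAIN RESULTS

We begin with the data. Let $K=[0,1]^v$.

**ASSUMPTION A.1:** $\{X_t:t\in\mathbb Z\}$ is i.i.d. on $K$, with a density bounded away from zero. For integers $k\ge1$ and $\ell\ge0$ and a continuous nonconstant $f:K^{\ell+1}\to\mathbb R$,

$$Y_t=\mu_t+U_t,\qquad \mu_t=f(X_{t-k},\dots,X_{t-k-\ell}),$$

where $\{U_t\}$ is i.i.d., bounded, of mean zero and independent of $\{X_t\}$. ♦

The noise may vanish. The next condition admits the logistic and tanh squashers, and a linear output.

**ASSUMPTION A.2:** $F$ and $G$ are real analytic on $\mathbb R$, and $G$ is bounded. ♦

**ASSUMPTION A.3:** $\Theta$ is a closed set, possibly the whole weight space, and $\pi$ is a measurable nearest point map onto $\Theta$. The initial values $\hat\theta_0\in\Theta$, $\hat R_0$ and $\hat\Delta_0$ are nonrandom. The sequence $\{\eta_t\}$ is positive and nonincreasing, with $\sum_t\eta_t=\infty$. ♦

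We ask very little of the algorithm.

**DEFINITION 3.1:** Recurrent back-propagation *settles* on the event $S=\{\sup_t|\hat\theta_t|<\infty \text{ and } g_t\to0\}$. ♦

The algorithm settles under the conditions of KHW. It also settles whenever $\hat\theta_t$ converges to an interior point of $\Theta$, because the projection is then eventually inactive. We use the unprojected update because a projection can hold the weights still at any network, as when $\Theta$ is a single point.

Accuracy is measured by the error actually incurred,

$$\bar E_T=T^{-1}\sum_{t<T}(\hat O_t-\mu_t)^2.$$

We compare it with the errors of the best one-level and two-level quantizers,

$$D_1=\operatorname{var}\mu_t,\qquad D_2=\min_{a,b}E\min\{(\mu_t-a)^2,(\mu_t-b)^2\}.$$

Neither depends on $k$.

**THEOREM 3.2:** Suppose that Assumptions A.1–A.3 hold. There is a constant $C$, depending only on $\ell$ and the range of $f$, such that the following hold almost surely on $S$.

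(a) If $k\ge2$, then $\limsup_T\bar E_T\ge D_2-Ck^{-1/3}\log k$.

(b) If the support of $(\mu_0,\mu_1)$ contains $J_0\times J_0$ for a nonempty open interval $J_0$, then $\limsup_T\bar E_T\ge c$ for every $k\ge1$, where $c>0$ depends only on the law of $(\mu_0,\mu_1)$.

(c) Suppose that $k\ge2$, and that some interval containing $\hat R_0$ is mapped into itself, with $|\rho_r|\le1$, by $\rho(x,\cdot,\theta)$ for all $x\in K$ and $\theta\in\Theta$. Then $\limsup_T\bar E_T\ge D_1-C(k^{-1}\log k)^{1/2}$.

If $\inf_{t\ge1}t\eta_t>0$, then $\limsup$ may be replaced by $\liminf$ throughout. ♦

Part (b) applies to every nonconstant affine $f$, so even a delay of one period leaves an error that no number of hidden units removes. Part (c) covers the restriction of KHW.

For the converse, the network must be able to produce the required outputs.

**ASSUMPTION A.4:** $G$ is nonconstant, $F'>0$, and $F(\mathbb R)$ contains the range of $f$. ♦

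**THEOREM 3.3:** Suppose that Assumptions A.1, A.2 and A.4 hold, and let $\varepsilon>0$. Let $K_r\subset F(\mathbb R)$ be a compact interval containing the range of $f$ in its interior.

(a) There are a width $q$ and a closed ball $\Theta$ of positive radius with the following property. For all $\hat\theta_0\in\Theta$, $\hat R_0\in K_r$ and $\hat\Delta_0$, and all learning rates $\eta_t\to0$, the algorithm settles and $\limsup_T\bar E_T\le D_2+\varepsilon$ almost surely.

(b) There is a network with fixed weights $\theta$ that leaves $K_r$ invariant, satisfies $E\log\sup_{r\in K_r}|\rho_r(X_0,r,\theta)|<0$, and has $\limsup_T T^{-1}\sum_{t<T}(O_t-\mu_t)^2\le\varepsilon$ almost surely from every initial state in $K_r$. ♦

Let $D(k)$ be the infimum of the numbers $c$ for which some width and some choices in Assumption A.3 give $P(S\cap\{\limsup_T\bar E_T\le c\})>0$. Parts (a) of the two theorems give

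**COROLLARY 3.4:** Given Assumptions A.1, A.2 and A.4, for $k\geq2$,

$$D_2-Ck^{-1/3}\log k\le D(k)\le D_2.\quad ♦$$

For example, let $X_t$ be uniform on $[0,1]$ and $\mu_t=X_{t-k}$, with a linear output. Then $D_1=1/12$ and $D_2=1/48$. As $k\to\infty$, the best share of variance explained tends to 0 under the contraction restriction, and to $3/4$ when only settling is required. With fixed weights it can be made arbitrarily close to 1.

The proofs are in the Mathematical Appendix.

## 4. SUMMARY AND CONCLUDING REMARKS

For long delays, the contraction restriction of KHW is far stronger than settling requires. Under our assumptions, however, no weaker restriction can both ensure settling and admit all accurate Jordan networks. The asymptotic boundary is the two-level quantization error.

The obstruction belongs to scalar feedback. Suppose that two linear outputs are fed back, each with its own target as in Assumption A.1. Take the map $\rho^0$ in (M.5) below, and a diffeomorphism $\Psi$ of the plane that carries the finitely many points $(c(j,z),0)$ to distinct points near the desired output vectors. The map $\Psi(\rho^0(x,\Psi^{-1}(r)_1),0)$ again has constant $N$-fold compositions. The proof of Theorem 3.3(a) then gives settling with arbitrarily small error.

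Theorem 3.3(a) exhibits a suitable weight set. It does not say that the algorithm finds this set from an arbitrary start. We have not determined $D(k)$ for fixed $k$, and our lower bounds do not cover nonanalytic activations, dependent inputs, or algorithms that clip or truncate the gradient.

## MATHEMATICAL APPENDIX

Put $H=k+\ell$. For fixed $\theta$ and a *word* $w=(x_1,\dots,x_n)\in K^n$, let $\rho_w(r)$ be the state obtained by feeding $w$ to the network from state $r$, and let $\rho'_w$ be its derivative in $r$. Let $W_n$ be a word of $n$ independent inputs. Every nonempty relatively open set of words has positive probability. A set is *reachable* from $r$ if each of its points equals $\rho_w(r)$ for some word $w$.

Let $J$ be a nonempty bounded open interval. A *$w$-branch* is a compact interval $A\subset J$ such that $\rho_w(A)$ has points below $\inf J$ and above $\sup J$. This property is open in $w$. Let $N_J(w)$ be the largest number of disjoint $w$-branches.

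If the continuous image of a compact interval contains several disjoint compact intervals, then these are the images of disjoint compact subintervals. We call this *pulling back*. It gives $N_J(ww')\ge N_J(w)N_J(w')$.

Call $(\theta,r)$ **folded** if $EN_J(W_n)>1$ for some $n$ and some $J$ reachable from $r$. With $O_0=r$ and $O_j=\rho(X_j,O_{j-1},\theta)$, define the continuous function

$$\mathcal E_n(\theta,r)=n^{-1}\sum_{j=H+1}^{H+n}E(O_j-\mu_j)^2.$$

Lemmas 1 and 2 show that accurate pairs are folded. Lemmas 3–5 show that folded pairs produce large updates.

### Accuracy implies folding

A *pattern* is a set of positions in $\{1,\dots,k\}$, with a triple of distinct symbols from $\{1,\dots,m\}$ at each position. A family $\mathcal S\subset\{1,\dots,m\}^k$ *shatters* the pattern if every choice of one symbol from each triple occurs in some member of $\mathcal S$.

**LEMMA 1:** Let $m\geq3$. If $\mathcal S$ shatters no pattern with $d$ positions, then it is covered by at most $\exp(Cd\log^2(km))$ products of sets of size at most two, where $C$ is an absolute constant. ♦

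*Proof.* For $\mathcal V\subset\mathcal S$, let $\omega_j(\mathcal V)$ count the patterns on positions $\ge j$ that $\mathcal V$ shatters. The empty pattern counts when $\mathcal V\ne\emptyset$. We have $\omega_1(\mathcal S)\le(km^3)^d$. Write $\mathcal V_a=\{s\in\mathcal V:s_j=a\}$. For distinct $a,b,c$,

$$\omega_{j+1}(\mathcal V_a)+\omega_{j+1}(\mathcal V_b)+\omega_{j+1}(\mathcal V_c)\le2\omega_j(\mathcal V).$$

Indeed, a pattern shattered by one of the three subfamilies is shattered by $\mathcal V$. If all three shatter it, then $\mathcal V$ also shatters its extension by $\{a,b,c\}$ at position $j$.

Given $s\in\mathcal S$, start with $\mathcal V=\mathcal S$ and run through the positions. At position $j$, list the two symbols with the largest $\omega_{j+1}(\mathcal V_a)$, breaking ties by a fixed rule. If $s_j$ is listed, leave $\mathcal V$ unchanged. Otherwise make a correction: replace the list by $\{s_j\}$ and $\mathcal V$ by $\mathcal V_{s_j}$.

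The count never increases, stays at least one, and is multiplied by at most $2/3$ at each correction. There are thus at most $M=d\log(km^3)/\log(3/2)$ corrections. Their positions and symbols determine all the lists, so at most $(km+1)^M$ products occur. ∎

**LEMMA 2:** With constants as in Theorem 3.2, and $k\ge2$ in (a) and (c):

(a) If $\mathcal E_k(\theta,r)<D_2-Ck^{-1/3}\log k$, then $(\theta,r)$ is folded.

(b) Under the condition of Theorem 3.2(b), if $\mathcal E_2(\theta,r)<c$, then $(\theta,r)$ is folded.

(c) If $r$ lies in an invariant interval on which $|\rho_r|\le1$, then $\mathcal E_k(\theta,r)\ge D_1-C(k^{-1}\log k)^{1/2}$. ♦

*Proof.* Rescale the output so that $f$ has range $[0,1]$. The targets $\mu_{H+1},\dots,\mu_{H+k}$ are functions of $X_1,\dots,X_H$, and so are independent of $W=(X_{H+1},\dots,X_{H+k})$.

Consider at most $Q$ nonrandom sequences $(L_1,\dots,L_k)$ of nonempty subsets of $[0,1]$, each subset having at most $\nu\in\{1,2\}$ points. Then

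$$E\min_{(L_j)}\ k^{-1}\sum_{j=1}^k\operatorname{dist}(\mu_{H+j},L_j)^2\ \ge\ D_\nu-C(k^{-1}\log Q)^{1/2}.\tag{M.1}$$

To see this, note that each average has mean at least $D_\nu$ and changes by at most $(\ell+1)/k$ when one input changes. By the bounded differences inequality (McDiarmid, 1989), it is sub-Gaussian with variance factor $\sigma^2=(\ell+1)^3/(4k)$. The expected maximum of $Q$ centered variables of this kind is at most $\sigma(2\log Q)^{1/2}$.

(a) Suppose that $(\theta,r)$ is not folded. Put

$$m=\max\{3,\lceil k^{1/3}/\log k\rceil\},\qquad L=\lceil\log_3(k^3m)\rceil,\qquad d=m(L+1).$$

Choose $m-1$ points that cut $[0,1]$ into pieces of length at most $2/m$, none being an atom of the law of any $O_j$. They divide $\mathbb R$ into $m$ open cells, two of them unbounded. Let $\mathcal R$ be the interval $\{\rho_w(r):w\in K^H\}$. For $w\in K^k$, let $\mathcal S_w$ be the family of cell sequences visited under $w$ by orbits that start in $\mathcal R$ and then avoid the cut points.

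Suppose that $\mathcal S_w$ shatters a pattern with $d$ positions, which is an open condition on $w$. The middle cell of each triple is bounded. Looking at every $(L+1)$st position, we find two positions $t_0<t_{L+1}$ with the same middle cell $J$, and further positions $t_1<\dots<t_L$ of the pattern between them. For each way of prescribing cells from the triples at $t_1,\dots,t_{L+1}$, choose an orbit that obeys it and lies in $J$ at time $t_0$.

For a prescription $\tau$ at $t_1,\dots,t_i$, where $0\le i\le L$, let $A_\tau$ be the convex hull of the states at time $t_i$ of the chosen orbits that obey $\tau$. This interval lies in one cell. If $i<L$, its image at time $t_{i+1}$ contains the three disjoint intervals belonging to the extensions of $\tau$. If $i=L$, its image at time $t_{L+1}$ has points on both sides of $\bar J$. Pulling back gives

$$N_J(w_{t_0+1},\dots,w_{t_{L+1}})\ge3^L.$$

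Also $J$ is reachable from $r$, since the image of $\mathcal R$ at time $t_{L+1}$ contains it. As $(\theta,r)$ is not folded, Markov's inequality and a union bound over $t_0$, $t_{L+1}$ and $J$ show that $\mathcal S_W$ shatters such a pattern with probability at most $k^2m3^{-L}\le1/k$.

For every other $w$, Lemma 1 covers $\mathcal S_w$ by $Q$ products, with $\log Q\le Cm\log^3k$. Represent each cell by one of its points in $[0,1]$. Replacing an output by its representative raises the squared error by at most $4/m$. The actual cell sequence lies in $\mathcal S_W$ almost surely. Conditioning on $W$ and applying (M.1), we obtain

$$\mathcal E_k\ge D_2-C(m k^{-1}\log^3k)^{1/2}-4/m-1/k,$$

which proves (a).

(b) Choose $J$ with $\bar J\subset J_0$, disjoint compact intervals $A_1,A_2\subset J$ of positive length with midpoints $a_1,a_2$, and points $b_-<\inf J$ and $b_+>\sup J$ in $J_0$. Take $h>0$ such that each $A_i$ has length at least $4h$ and $\operatorname{dist}(b_\pm,J)\ge2h$. The four events

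$$\{|\mu_{H+1}-a_i|<h,\ |\mu_{H+2}-b_\pm|<h\}$$

have probabilities at least some $p>0$. They are independent of $X_{H+2}$, since $k\ge1$.

Let $V$ be the sum of the squared errors at times $H+1$ and $H+2$, and put $c=ph^2/4$. If $\mathcal E_2<c$, then $E(V\mid X_{H+2}=x)<ph^2$ on a set of $x$ of probability greater than $1/2$. For such $x$, each of the four events contains an outcome with $X_{H+2}=x$ and $V<h^2$. Hence $A_1$ and $A_2$ are both $x$-branches, and $EN_J(W_1)>1$. The possible values of $O_{H+2}$ form an interval, which contains $J$.

(c) We may assume $\mathcal E_k\le1$, so that $P(|O_{H+1}|>k+1)\le1/k$. Take a $1/k$-net of $O(k^2)$ points in the part of the invariant interval lying in $[-k-1,k+1]$. Given $W$, start an orbit from each net point at time $H+1$, and clip its values to $[0,1]$. When $|O_{H+1}|\le k+1$, the clipped actual outputs stay within $1/k$ of one of these sequences. Clipping does not increase the error, so (M.1) with $\nu=1$ gives the result. ∎

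### Folding implies large updates

In Lemmas 3 and 4 the weights are fixed, and $(\theta,r^*)$ is folded, with interval $J$ and $\Lambda=EN_J(W_n)>1$. For a word $w$ of length $H+1$, let $\mu(w)$ be the value of $\mu_t$ when $(X_{t-H},\dots,X_t)=w$.

Call a state and word $(r,w)$ *regular* if all letters of $w$ are interior to $K$, and $\rho_r\ne0$ and $\nabla_x\rho\ne0$ at every step of the orbit. We have $\rho_r\not\equiv0$ because branches exist, and $\nabla_x\rho\not\equiv0$ because uncountably many states are reachable from $r^*$. The analytic function $\rho_r^2|\nabla_x\rho|^2$ is therefore nonzero on a dense open set. The map $(r,w,x)\mapsto(x,\rho_w(r))$ is open where $(r,w)$ is regular, so by induction regular pairs of each length are dense. By analyticity, a word that is regular with one state is regular with all but finitely many states in $\bar J$.

**LEMMA 3:** There are a nondegenerate compact interval $I\subset J$, with middle third $I_0$, and a word $w^\dagger$ of length $H+1$ such that:

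(i) $J$ is reachable from every point of $I$;

(ii) for every $B$ there are arbitrarily large $N$ such that $E[\,|\rho'_{W_N}(r)|\,1\{\rho_{W_N}(r)\in I_0\}]\ge B$ for all $r\in I$;

(iii) $\rho'_{w^\dagger}\ne0$ and $\rho_{w^\dagger}\ne\mu(w^\dagger)$ on $I$. ♦

*Proof.* Take $w^\dagger$ from any regular pair of length $H+1$. The conditions in (iii) then fail at only finitely many points of $\bar J$. Take $w^*$ from a regular pair of length $n$ with $N_J(w^*)\ge2$.

Repeatedly pulling back two disjoint $w^*$-branches gives a binary tree of nested compact intervals. Those at level $j$ are disjoint branches for $j$ copies of $w^*$. The infinite paths give uncountably many disjoint intersections, of which all but countably many are single points. Thus there are uncountably many $y\in J$ such that every neighborhood of $y$ contains a branch for some word. Each has a preimage $r_1\in J$ under $\rho_{w^*}$. Choose $y$ and $r_1$ so that $(r_1,w^*)$ is regular and the conditions in (iii) hold at $r_1$.

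Some coordinate of the last letter of $w^*$ has a nonzero first-order effect on $\rho_w(r_1)$. Hence there are a box around $w^*$, an interval $I$ centered at $r_1$ and satisfying (iii), and an open interval $I'\ni y$, with two properties. First, $|\rho'_w(r)|$ is bounded away from zero for $r\in I$ and $w$ in the box. Second, varying that coordinate alone makes $\rho_w(r)$ sweep over $I'$, whatever $r\in I$ and the other coordinates in the box may be. The derivative in this coordinate is bounded above and the input density is bounded below. A change of variables therefore gives $c>0$ such that, for all Borel $\varphi\ge0$,

$$E[\,|\rho'_{W_n}(r)|\,\varphi(\rho_{W_n}(r))]\ge c\int_{I'}\varphi,\qquad r\in I.\tag{M.2}$$

The interval $I'$ contains an interval $A$ that is a branch for a set of words of some length $n'$ and probability $p>0$. This proves (i).

After such a word and a further word $w$, the interval $A$ contains $N_J(w)$ disjoint branches, each mapped over $I_0$. Since $EN_J(W_{jn})\ge\Lambda^j$, the function

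$$\varphi(z)=E[\,|\rho'_{W_{n'+jn}}(z)|\,1\{\rho_{W_{n'+jn}}(z)\in I_0\}]$$

satisfies $\int_{I'}\varphi\ge p\Lambda^j|I_0|$. Now (M.2) and the chain rule give (ii). ∎

The additive term in the recursion for $\Delta$ could in principle cancel this expansion. The form (2.1) rules that out.

**LEMMA 4:** From any $r_0\in I$ and any $\Delta_0$, the recursion $(r,\Delta)\mapsto(\rho,\ \rho_\theta^T+\rho_r\Delta)$ leads, along suitable words, to states in the interior of $I$ with arbitrarily large $|\Delta|$. ♦

*Proof.* Suppose not. Call a state *live* if it is reachable from $r_0$ and is carried into the interior of $I$ by words with arbitrarily large $|\rho'_w|$. By Lemma 3, all points of $I$ are live. All words leading from $r_0$ to a given live state produce the same $\Delta$, since any difference would later be multiplied by an arbitrarily large factor.

From (2.1),

$$\sum_j\delta_j\,\partial\rho/\partial\gamma_{j0}=\rho_r,\qquad \sum_j\delta_j\,\partial\rho/\partial\delta_j=r\rho_r.$$

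Let $\psi(r)\in\mathbb R^2$ consist of the corresponding two linear combinations of the coordinates of $\Delta$ at the live state $r$. Whenever $r$ and $\rho(x,r)$ are live,

$$\psi(\rho(x,r))=\rho_r(x,r)\,[\psi(r)+(1,r)].\tag{M.3}$$

By Lemma 3(ii) and density, there is a regular orbit of length at least three that starts and ends in the interior of $I$. Write its first states as $y_0$ and $y_i=\rho(x_i,y_{i-1})$, $i=1,2,3$. Every step is a local diffeomorphism, so each $y_i$ has a neighborhood of live states.

Fix $r=y_{i-1}$ in (M.3) and vary $x$ near $x_i$. This shows that, near $y_i$, the function $\psi$ takes values in a subspace $L_i$ of dimension at most one. Next, for $i=1,2$, fix $x=x_{i+1}$ and vary $r$ near $y_i$. This gives $\psi(r)+(1,r)\in L_{i+1}$. The vectors $(1,r)$ span the plane, so $L_i\oplus L_{i+1}=\mathbb R^2$, and $-\psi(r)$ and $\psi(r)+(1,r)$ are the two components of $(1,r)$. In particular, $\psi$ is affine near $y_1$ and near $y_2$.

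Put $h=\rho(x_2,\cdot)$. The coordinate of (M.3) along $L_2$ now reads

$$(a r+b)\,h'(r)=c\,h(r)+e$$

near $y_1$. Here $(a,b)\ne(0,0)$, because $(1,r)\in L_1$ for at most one $r$. By analyticity the identity holds on $\mathbb R$. On a maximal interval where $ar+b\ne0$, the variable $\tau=\int dr/(ar+b)$ ranges over all of $\mathbb R$, and $dh/d\tau=ch+e$. The only bounded solutions of this equation are constants. But $h$ is bounded, because $G$ is, and it is analytic and nonconstant. This is a contradiction. ∎

We return to the algorithm. Let $\mathcal F_t$ be generated by the inputs and noises before time $t$. Note that $|\hat\theta_{t+1}-\hat\theta_t|\le2|g_t|$.

**LEMMA 5:** Let $(\theta^*,r^*)$ be folded. There are a neighborhood $\mathcal N$ of this pair and constants $\zeta,c,C>0$ and $\kappa\in(0,1)$ such that, if $n\ge C\log(2+1/\eta_t)$ and $\eta_{t+n}\ge\eta_t/2$, then

$$P\Big(\max_{t\le s\le t+n}|g_s|\ge\zeta\ \Big|\ \mathcal F_t\Big)\ge c\,\eta_t^\kappa\quad\text{on }\{(\hat\theta_t,\hat R_t)\in\mathcal N\}.\quad ♦$$

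*Proof.* Here $\rho_w$ refers to $\theta^*$. By Lemma 3(ii), choose $N$ so that the expectation there is at least 8. Call $w\in K^N$ *good* for $r\in I$ if $\rho_w(r)\in I_0$ and $\lambda\equiv|\rho'_w(r)|/2\ge2$. Then $E[\lambda1_{\rm good}]\ge2$. Since $\lambda$ is bounded, there is $\kappa\in(0,1)$ such that

$$E[\lambda^\kappa1_{\rm good}]\ge1\quad\text{for all }r\in I.\tag{M.4}$$

Choose $c_1>0$ such that $|\rho'_{w^\dagger}|$ and $|\rho_{w^\dagger}-\mu(w^\dagger)|$ are at least $3c_1$ on $I$.

Let $\varepsilon\le1$ be small, as specified below, and let $\mathcal N$ be the open ball of radius $\varepsilon/2$ about $(\theta^*,r^*)$. Define an auxiliary run $(R_s,\Delta_s)$, $s\ge t$, starting from $(\hat R_t,\hat\Delta_t)$. It uses the weights $\hat\theta_s$ until they first leave the $\varepsilon$-ball about $\theta^*$, and uses $\theta^*$ from then on. Its errors are bounded by a constant $C_0$. Over at most $\max(N,H+1)$ steps, $\Delta$ changes to $\Phi\Delta+\xi$, where $\Phi$ is the product of the derivatives $\rho_r$ and $|\Phi|,|\xi|\le C_1$. These constants do not depend on $\varepsilon$. Put

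$$B=\max(1,C_1,C_1/c_1),\qquad M=\zeta'/\eta_t,$$

with $\zeta'$ to be chosen. We require the auxiliary run to pass through three stages.

*Entry.* Some word takes $r^*$ into the interior of $I$. If then $|\Delta|\le B$, Lemma 4 supplies a further word leading to the interior of $I$ with $|\Delta|>B$. These conclusions persist under small changes of the starting point, the word and the successive weights. By compactness of $I\times\{|\Delta|\le B\}$, there are $N_0$ and $p_0>0$ such that, for small $\varepsilon$, the run reaches $R\in I$ and $|\Delta|\ge B$ within $N_0$ steps with conditional probability at least $p_0$.

*Growth.* While $|\Delta|<M$, read a block of $N$ inputs and require it to be good for the current state $R$. For small $\varepsilon$, a good block $w$ ends in $I$ and has $|\Phi|\ge|\rho'_w(R)|-1$. Since $|\Delta|\ge C_1$, it multiplies $|\Delta|$ by at least $2\lambda-2\ge\lambda\ge2$. The stage thus lasts at most $1+\log_2^+M$ blocks.

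By (M.4), the product of $|\Delta|^\kappa$ and the indicator that all blocks so far were good is a submartingale along the blocks. It starts at a value of at least one. If the stage is not empty, it ends at a value of at most $(2C_1M)^\kappa$. Optional stopping shows that the stage succeeds with probability at least $\min\{1,(2C_1M)^{-\kappa}\}$.

*Exit.* Require the next $H+1$ inputs to lie in a fixed small neighborhood of $w^\dagger$. For small $\varepsilon$, we then have $|\Phi|\ge2c_1$, and $|\mu_s-R_{s+1}|\ge c_1$ at the last step $s$. Hence $|\Delta_{s+1}|\ge c_1M$. Require also that $U_s(\mu_s-R_{s+1})\ge0$, so that $|Y_s-R_{s+1}|\ge c_1$. Since $U_s$ has mean zero, this stage has probability bounded away from zero.

All three stages succeed with conditional probability at least $c\eta_t^\kappa$, and they take at most $C\log(2+1/\eta_t)$ steps.

Suppose that they succeed, but that $|g_s|<\zeta$ throughout. In the growth stage, the values of $|\Delta|$ at the starts of the blocks sum to at most $2M$. As long as the algorithm and the auxiliary run agree, the weights therefore move in total by at most

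$$2\zeta(N_0+H+1)+8NC_0C_1\zeta'.$$

Choose $\zeta'$, and then $\zeta\le c_1^2\zeta'/2$, so that this is at most $\varepsilon/2$. By induction the weights stay in the $\varepsilon$-ball, and the two runs agree to the end. The last update then has norm at least $(\eta_t/2)c_1^2M\ge\zeta$, a contradiction. ∎

### Proof of Theorem 3.2

Take $n=k$ for (a) and (c), and $n=2$ for (b). Freeze the weights at $\hat\theta_t$, run the network from $\hat R_t$, and let $V_t$ be its average squared deviation from $\mu$ at times $t+H,\dots,t+H+n-1$. Then $E(V_t\mid\mathcal F_t)=\mathcal E_n(\hat\theta_t,\hat R_t)$. For each $b$, the variables

$$[V_t-\mathcal E_n(\hat\theta_t,\hat R_t)]\,1\{|\hat\theta_t|+|\hat R_t|\le b\}$$

are bounded martingale differences along each residue class modulo $H+n$, so their averages tend to zero almost surely.

On $S$, the weights and states are bounded and $\hat\theta_{t+1}-\hat\theta_t\to0$. By uniform continuity, $V_t$ then differs by $o(1)$ from the algorithm's own average over the same times. Thus, almost surely on $S$,

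$$\bar E_T-T^{-1}\sum_{t<T}\mathcal E_n(\hat\theta_t,\hat R_t)\to0.$$

With Lemma 2(c), this proves (c).

For (a) and (b), let $c'$ be smaller than the asserted bound, and put

$$\mathcal A=\{(\theta,r):|\theta|+|r|\le b,\ \mathcal E_n(\theta,r)\le c'\}.$$

This set is compact, and its points are folded by Lemma 2. Taking a finite cover, we obtain the conclusion of Lemma 5 on all of $\mathcal A$ with common constants.

Since $\sum\eta_t=\infty$, there is an infinite set $\mathcal T$ of integers along which $\eta_T\ge T^{-1-o(1)}$. If $\inf t\eta_t>0$, we may take $\mathcal T=\mathbb N$. Fix $\kappa<\kappa'<a<1$ with $a>1/2$. For large $T\in\mathcal T$,

$$c\eta_T^\kappa\ge T^{-\kappa'},\qquad n_T\equiv\lceil C\log(2+1/\eta_T)\rceil=O(\log T).$$

By monotonicity, the number of $t\le T-n_T$ with $\eta_{t+n_T}<\eta_t/2$ is at most $n_T\log_2(\eta_0/\eta_T)=O(\log^2T)$. Among the other $t\in[\sqrt T,T-n_T]$, select successively the earliest visits of $(\hat\theta_t,\hat R_t)$ to $\mathcal A$ that are more than $n_T$ steps apart. These are stopping times.

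If there are at least $T^a$ visits before $T$, then for large $T$ at least $T^a/(2n_T+2)$ times are selected. By Lemma 5, the probability that this many are selected, and that none is followed within $n_T$ steps by an update of norm at least $\zeta$, is at most

$$\exp\{-T^{a-\kappa'}/(2n_T+2)\}.$$

These bounds are summable over $\mathcal T$. On $S$ there are only finitely many updates of norm at least $\zeta$. By the Borel–Cantelli lemma, almost surely on $S$ there are fewer than $T^a$ visits before $T$, for all large $T\in\mathcal T$.

Hence $\liminf_{T\in\mathcal T}\bar E_T\ge c'$ almost surely on the part of $S$ where $|\hat\theta_t|+|\hat R_t|\le b$ for all $t$. Letting $b$ and $c'$ increase along sequences completes the proof. ∎

### Proof of Theorem 3.3

It suffices to obtain the bounds with $O(\varepsilon)$ in place of $\varepsilon$, for small $\varepsilon$. The optimal quantizer has two distinct levels in the range of $f$. Rescale the output so that they are $\pm1$.

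Partition $K$ into cubes $K_0,\dots,K_m$. Make them so small that $p\equiv P(X_0\in K_0)\le\varepsilon/(H+1)$, and that replacing each input by the center of its cube changes $f$ by at most $\varepsilon$. Choose $N>H+1$ with $(1-p)^N\le\varepsilon$. Take smooth functions $\chi_i$, with values in $[0,1]$ and support in the interior of $K_i$, such that some $\chi_i(X_0)$ equals one with probability at least $1-\varepsilon/N$.

Let $z\in\{1,\dots,m\}^{H+1}$ record the cubes of the last $H+1$ inputs. Write $f(z)$ for the value of $\mu$ at their centers, and $z\cdot i$ for the record obtained by dropping the oldest label and appending $i$.

(a) Put $A_j=[-1-j\varepsilon/N,\ 1+j\varepsilon/N]$ for $0\le j\le N$. For $j\ge1$, choose distinct points $c(j,z)$ in the interior of $A_j\setminus A_{j-1}$, on the side of the level nearest to $f(z)$. Choose smooth functions $\phi_{j,z}$, with values in $[0,1]$ and disjoint supports contained in $A_j\setminus A_{j-1}$, such that $\phi_{j,z}(c(j,z))=1$. Fix a record $z^0$ and define

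$$\rho^0(x,r)=\chi_0(x)\,c(N,z^0)+\sum_{i=1}^m\chi_i(x)\sum_{j=2}^N\sum_z\phi_{j,z}(r)\,c(j-1,z\cdot i).\tag{M.5}$$

If $\chi_0(x)>0$, then $\rho^0(x,\cdot)$ is constant. Otherwise it maps $\mathbb R$ into $A_{N-1}$, maps $A_j$ into $A_{j-1}$ for $j\ge2$, and maps $A_1$ to 0. Thus every composition of $N$ of these maps is constant in $r$.

Let $\mathcal G_t$ be the event that each of the last $N$ inputs has some $\chi_i=1$, that at least one of them lies in $K_0$, and that none of the last $H+1$ does. Then $P(\mathcal G_t)\ge1-3\varepsilon$. On $\mathcal G_t$, from any starting state, these $N$ inputs lead under $\rho^0$ to a point $c(j,z)$ with the correct record $z$. Its distance from $\mu_t$ is at most $\min_\pm|\mu_t\pm1|+3\varepsilon$.

By Hornik (1991, Theorem 3), single hidden layer networks with a bounded nonconstant $C^1$ activation approximate any $C^1$ function, together with its first derivatives, uniformly on compact sets. Apply this to $F^{-1}\circ\rho^0$ on $K\times K_r$, and let $\Theta$ be a small ball around the resulting weights. If the approximation is close enough and the ball small enough, then $K_r$ is invariant. Moreover, for any $N$ inputs, any $N$ successive weights in $\Theta$ and any starting state in $K_r$, the output is within $\varepsilon$ of that of $\rho^0$, and the product of the $N$ derivatives $\rho_r$ is at most $1/2$ in modulus.

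It follows that $\hat\Delta_t$ is bounded and $g_t=O(\eta_t)$, so the algorithm settles. Also

$$(\hat O_t-\mu_t)^2\le\min_\pm(\mu_t\pm1)^2+C\varepsilon+C\,1_{\mathcal G_t^c},\qquad t\ge N,$$

with $C$ independent of $\varepsilon$. The ergodic theorem gives (a).

(b) Instead choose distinct points $c(j,z)$ within $\varepsilon$ of $f(z)$, and drop the requirement that the disjoint supports lie in $A_j\setminus A_{j-1}$. On $\mathcal G_t$, the map (M.5) now leads to within $2\varepsilon$ of $\mu_t$. The same approximation and the ergodic theorem give an average error of $O(\varepsilon)$. Finally, $\rho^0_r=0$ for $x\in K_0$. If the derivative is approximated to within $\tau<1$, then

$$E\log\sup_{r\in K_r}|\rho_r|\le p\log\tau+\log(1+\sup|\rho_r^0|),$$

which is negative for small $\tau$. ∎
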